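\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}

\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\db}{\mathcal{D}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dpast}{\Diamond^{-}}
\newcommand{\dfut}{\Diamond^{+}}
\newcommand{\Un}{\mathbin{\mathcal{U}}}
\newcommand{\Si}{\mathbin{\mathcal{S}}}
\newcommand{\naf}{\mathsf{not}\;}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\Diag}{\mathit{Diag}}
\newcommand{\Dom}{\mathit{Dom}}
\DeclareMathOperator{\lfp}{lfp}
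\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\full}{full}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\prv}{prev}

\title{Fixpoint Semantics for Metric Theories, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pollaci proved that the stable models of a DatalogMTL$^\neg$ program, defined through the logic of here-and-there, are its two-valued stable fixpoints in the sense of Approximation Fixpoint Theory. In this paper, we extend this correspondence from programs to finite function-free metric theories, in which connectives, metric operators, and quantifiers over the active domain are nested freely. Over the rationals, each theory translates in polynomial time into a program whose stable fixpoints, with auxiliary predicates hidden, are on every dataset exactly the finitely variable equilibrium models of the theory. Over the integers, a computable translation captures all the equilibrium models of any propositional theory. Moreover, we prove that both restrictions are necessary: finite variability cannot be dropped over the rationals, and variables cannot be allowed over the integers.
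\end{abstract}

\section{Introduction}

DatalogMTL \cite{Brandt} is a rule language for temporal data. It equips Datalog with the operators of metric temporal logic \cite{Koymans}, read over the integers or the rationals. Negation entered the language in two stages, first in stratified form \cite{Cucala} and then without restriction \cite{Walega}. For the resulting language DatalogMTL$^\neg$, stable models were defined by means of the logic of \emph{here-and-there} (HT), following Pearce's equilibrium logic \cite{Pearce}.

The HT definition applies to many formulas that are not rules. Consider the requirement that a faulty machine be repaired or replaced within 48 hours, unless it is known to be retired:
\[
\forall x\,\bigl(\mathit{Faulty}(x)\wedge\neg\mathit{Retired}(x)\to\dfut_{[0,48]}(\mathit{Repaired}(x)\vee\mathit{Replaced}(x))\bigr).
\]
Here $\dfut_{[0,48]}\varphi$ holds at $t$ if $\varphi$ holds somewhere in $[t,t+48]$. Neither the diamond nor the disjunction may occur in the head of a rule, and the formula has no evident immediate consequence operator. We call a finite set of unrestricted function-free formulas a \emph{metric theory}, and we call its HT-based stable models \emph{equilibrium models}. Metric Equilibrium Logic (MEL) \cite{Becker} is a propositional formalism of this kind over timed traces.

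Approximation Fixpoint Theory (AFT) \cite{DMT00,DMT04} derives stable models in another way, from an operator on pairs of interpretations. Recently, Pollaci \cite{Pollaci} defined such an operator $\Psi_{\db,\Pi}$ for every dataset $\db$ and DatalogMTL$^\neg$ program $\Pi$. The main theorem of that work is that the two-valued stable fixpoints of $\Psi_{\db,\Pi}$ are the stable models of \cite{Walega}. The same work suggests that AFT may also account for MEL, and may serve to compare MEL with DatalogMTL$^\neg$.

In this paper, we determine how far Pollaci's theorem extends to metric theories. Auxiliary predicates are unavoidable, whichever approximator is used (Remark~\ref{rem:aux}). We therefore ask, for a theory $\Gamma$, for one program $\Pi$ such that, on every dataset $\db$, hiding the auxiliary predicates in the two-valued stable fixpoints of $\Psi_{\db,\Pi}$ gives the equilibrium models of $\db$ and $\Gamma$. Quantifiers range over the constants of $\Gamma$ and $\db$. Our results are the following.

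\begin{enumerate}
\item \emph{Rational time.} For every theory, with or without variables, a program that captures exactly the \emph{finitely variable} equilibrium models can be computed in polynomial time (Theorem~\ref{thm:Q}). These are the models that change at only finitely many time points in each bounded interval.
\item \emph{Integer time.} For every propositional theory, a program that captures all the equilibrium models can be computed (Theorem~\ref{thm:Z}).
\item \emph{Sharpness.} Over the rationals, there is a theory with three propositional atoms whose full class of equilibrium models is captured by no program (Theorem~\ref{thm:noQ}). Over the integers, there is a theory with variables for which no program works on all datasets (Theorem~\ref{thm:noZ}). Neither result needs a complexity assumption.
\item \emph{MEL.} On either timeline, the metric equilibrium models of any finite MEL theory, laid out on that timeline, are captured by a program (Corollary~\ref{cor:mel}).
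\end{enumerate}

We proceed as follows. Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:tests} shows that programs can recognize very general classes of interpretations, and Section~\ref{sec:main} derives the two translations from this. Section~\ref{sec:limits} contains the impossibility results. Finally, Section~\ref{sec:comparison} treats MEL and relates our results to earlier translations.

\section{Preliminaries}\label{sec:prel}

In this section, we recall what we need about AFT (Section~\ref{sec:aft}) and DatalogMTL$^\neg$ (Section~\ref{sec:dmtl}). We then introduce metric theories (Section~\ref{sec:theories}) and state four classical facts on definability (Section~\ref{sec:facts}).

\subsection{AFT}\label{sec:aft}

For a complete lattice $L$, let $L^c=\{(x,y)\in L^2\mid x\leq y\}$, and write $(x,y)\leq_p(x',y')$ if $x\leq x'$ and $y'\leq y$. A \emph{consistent approximator} is a $\leq_p$-monotone operator $A=(A_1,A_2)$ on $L^c$ with $A_1(x,x)=A_2(x,x)$ for all $x$ \cite{DMT04}. An element $x$ is a \emph{two-valued stable fixpoint} of $A$ if it is the least fixpoint of $A_1(\cdot,x)$ below $x$. The usual second condition, that $x$ be the least fixpoint of $A_2(x,\cdot)$ above $x$, then holds automatically. We use freely that the least fixpoint of a monotone operator is also its least pre-fixpoint.

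\subsection{DatalogMTL$^\neg$}\label{sec:dmtl}

The timeline $\TT$ is $\ZZ$ or $\QQ$. Intervals have endpoints in $\TT\cup\{\pm\infty\}$. An \emph{interpretation} $I$ assigns a set $I(t)$ of ground relational atoms to each $t\in\TT$. We also view $I$ as the set of \emph{facts} $(p,t)$ with $p\in I(t)$. A \emph{dataset} $\db$ is a finite set of expressions $p@\delta$, with $p$ a ground relational atom and $\delta$ an interval, and $I_\db=\{(p,t)\mid p@\delta\in\db,\ t\in\delta\}$.

\emph{Metric atoms} are built from $\top$, $\bot$, and relational atoms by six operators, indexed by non-empty non-negative intervals $\delta$. At time $t$,
\begin{itemize}
\item $\dfut_\delta M$ holds if $M$ holds at some point of $t+\delta$;
\item $\boxplus_\delta M$ holds if $M$ holds at all points of $t+\delta$;
\item $M\Un_\delta M'$ holds if $M'$ holds at some \emph{witness} $t'\in t+\delta$ and $M$ holds throughout $(t,t')$.
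\end{itemize}
The operators $\dpast_\delta$, $\boxminus_\delta$, and $\Si_\delta$ are their mirror images. All six are monotone. We omit the index $(0,\infty)$ on $\Un$ and $\Si$. We write $\Box$ for $\boxminus_{[0,\infty)}\boxplus_{[0,\infty)}$ and $\Diamond$ for $\dpast_{[0,\infty)}\dfut_{[0,\infty)}$. We also write $M+1$ for $\dpast_{[1,1]}M$ and $M-1$ for $\dfut_{[1,1]}M$, since these operators translate the truth set of $M$.

A \emph{rule} has the form $M\leftarrow M_1\wedge\dots\wedge M_k\wedge\naf M_{k+1}\wedge\dots\wedge\naf M_m$, where the $M_i$ are metric atoms and $M$ is a relational atom or $\top$ under zero or more boxes. A \emph{program} is a finite set of \emph{safe} rules: each head variable must occur in a positive body atom, outside the left operands of $\Si$ and $\Un$.

For interpretations $H$ and $I$, let $\Psi^1_{\db,\Pi}(H,I)$ be the least interpretation that contains $I_\db$ and satisfies the head of each ground instance of a rule of $\Pi$ at every time at which its positive body atoms hold in $H$ and its negated ones fail in $I$. Pollaci's approximator \cite{Pollaci} is $\Psi_{\db,\Pi}(H,I)=(\Psi^1_{\db,\Pi}(H,I),\Psi^1_{\db,\Pi}(I,H))$. Throughout, a \emph{stable model} of $\db$ and $\Pi$ is a two-valued stable fixpoint of this approximator, that is, an interpretation with
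\[
I=\lfp\Psi^1_{\db,\Pi}(\cdot,I).
\]
Its \emph{stages} are $H_0=\emptyset$ and $H_{\alpha+1}=\Psi^1_{\db,\Pi}(H_\alpha,I)$, with unions at limit ordinals. They increase and reach $I$. The \emph{rank} $\rho(p,t)$ is the least $\alpha$ with $(p,t)\in H_\alpha$, or $\infty$ if there is none.

\subsection{Metric Theories}\label{sec:theories}

\emph{Metric formulas} are built from $\top$, $\bot$, and function-free relational atoms by $\wedge$, $\vee$, $\to$, $\forall$, $\exists$, and the six metric operators. As usual, $\neg\varphi$ stands for $\varphi\to\bot$. A \emph{metric theory} $\Gamma$ over a finite set $\At$ of predicates is a finite set of closed formulas. It is \emph{propositional} if it has no variables and all predicates in $\At$ have arity $0$. Otherwise, we assume that it mentions at least one constant.

Given a dataset $\db$ over $\At$, let $\Delta$ be the set of constants in $\Gamma$ and $\db$. Quantifiers are read as conjunctions and disjunctions over $\Delta$. This turns $\Gamma$ into a theory $\Gamma_\Delta$, which we regard as a propositional theory over all the ground atoms formed from $\At$ and $\Delta$.

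Let $H\subseteq I$. An atom $p$ holds in $(H,I)$ at $t$ if $p\in H(t)$. An implication $\varphi\to\psi$ holds in $(H,I)$ at $t$ if, in each of $(H,I)$ and $(I,I)$, either $\varphi$ fails or $\psi$ holds at $t$. The remaining connectives and the metric operators have their usual clauses. We write $(H,I)\models\Gamma$ if all formulas of $\Gamma$ hold at all times.

\begin{definition}
An interpretation $I$ is \emph{in equilibrium for $\Gamma$ above} an interpretation $E$ if $E\subseteq I$, $(I,I)\models\Gamma$, and there is no $H$ with $E\subseteq H\subsetneq I$ and $(H,I)\models\Gamma$. For $E=I_\db$, we call $I$ an \emph{equilibrium model} of $\db$ and $\Gamma$.
\end{definition}

For ground rules, read as implications, this is the definition of stable model in \cite{Walega}.

\begin{definition}
An interpretation $I$ is \emph{finitely variable} if there is a set $F\subseteq\TT$, with finitely many points in each bounded interval, such that $I$ is constant on every interval disjoint from $F$.
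\end{definition}

Each $I_\db$ is finitely variable, and so is every interpretation over $\ZZ$.

\begin{remark}\label{rem:aux}
Suppose that $x\leq y$ are two-valued stable fixpoints of a consistent approximator $A$. Then $A_1(x,y)\leq A_1(x,x)=x$, so $x$ is a pre-fixpoint of $A_1(\cdot,y)$, and $x=y$. On the other hand, every interpretation over $\{p\}$ is an equilibrium model of the empty dataset and $\{p\vee\neg p\}$. Hence no approximator on the interpretations over $\{p\}$, ordered by inclusion, captures this theory.
\end{remark}

\subsection{Definability}\label{sec:facts}

Over $\ZZ$, we use two facts on monadic second-order logic (MSO).
\begin{itemize}
\item[(F1)] From an MSO sentence one can compute finitely many pairs of sentences $(\alpha_i,\beta_i)$ such that the ordered sum of two labelled linear orders satisfies it iff, for some $i$, the first summand satisfies $\alpha_i$ and the second satisfies $\beta_i$ \cite{Shelah}.
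\item[(F2)] From an MSO sentence on $\omega$-words one can compute an equivalent nondeterministic B\"uchi automaton \cite{Buchi}.
\end{itemize}
Over $\QQ$, a computable enumeration of the rationals identifies interpretations of finitely many atoms with subsets of $\NN$. We use the lightface analytical classes and their normal forms \cite[Section 4A]{Moschovakis}.
\begin{itemize}
\item[(F3)] If $\LL$ is $\Sigma^1_1$, there is an oracle Turing machine such that $x\in\LL$ iff, for some $f\in\NN^\NN$, the machine with oracles $x$ and $f$ never halts.
\item[(F4)] If $\KK$ is $\Sigma^1_2$, there are linear orders $\prec_{x,y}$ on subsets of $\NN$, uniformly computable from $x$ and $y$, such that $x\in\KK$ iff $\prec_{x,y}$ is a well-order for some $y\in\NN^\NN$.
\end{itemize}
Both facts allow an additional number parameter, which becomes an input of the machine in (F3) and of the algorithm for the orders in (F4).

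\section{Layered Programs and the Classes They Recognize}\label{sec:tests}

To capture a theory, a program must guess an interpretation and then verify that it is in equilibrium. In this section, we develop the means for such verifications. We first set up a notation for writing programs, and then treat the two timelines in turn. All atoms are propositional, and we identify a formula with its truth set.

\subsection{Layered Programs}

We use the guess, define, and check pattern of answer set programming.

\begin{definition}
A \emph{layered program} is a finite sequence of steps of the kinds below. An \emph{earlier formula} is any metric formula over the atoms of previous steps, read classically.
\begin{enumerate}
\item \emph{Guess} a new atom, which receives an arbitrary subset of $\TT$.
\item \emph{Define} new atoms by clauses $p\Leftarrow\varphi$, where $\varphi$ is built from the new atoms and earlier formulas by $\wedge$, $\vee$, and metric operators. The new atoms receive the least sets that satisfy $\varphi\subseteq p$ for each clause and contain their facts from the dataset.
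\item \emph{Check} that an earlier formula holds at all times.
\end{enumerate}
Datasets may mention only defined atoms. A \emph{successful run} is an interpretation obtained in this way that passes all the checks.
\end{definition}

\begin{lemma}\label{lem:layer}
A layered program can be compiled in polynomial time into a program whose stable models, on every dataset, restrict to exactly the successful runs.
\end{lemma}
\begin{proof}
Give each compound subformula of a clause a fresh name, with two rules for a disjunction and one rule otherwise. This preserves the least solution: a closed assignment for the clauses extends to one for the rules by taking truth sets, and a closed assignment for the rules restricts to one for the clauses. Earlier formulas are named in the same way, in steps of their own, using $\mathsf{not}$ for classical negation. A guess of $p$ becomes $p\leftarrow\naf\bar p$ and $\bar p\leftarrow\naf p$. A check of the formula named $q$ becomes $e\leftarrow\naf q\wedge\naf e$, with $e$ fresh.

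We conclude by the usual splitting argument \cite{LT}. The rules of a step mention no atom of a later step, so $\lfp\Psi^1_{\db,\Pi}(\cdot,I)$ can be computed one step at a time. Suppose that it agrees with $I$ on all previous steps. For a guess, it agrees with $I$ on the current step iff $\bar p$ is the complement of $p$ in $I$. For a definition, it agrees iff $I$ assigns the least solution. For a check, it agrees iff $q$ holds everywhere and $e$ nowhere. The claim follows by induction.
\end{proof}

From now on, $o$ is a special atom that marks the origin.

\begin{definition}
Let $\KK$ be a class of interpretations over $\At$. A \emph{test} for $\KK$ is a sequence of steps that treats $\At\cup\{o\}$ as earlier atoms and that, when $o=\{0\}$, has a successful run on exactly the interpretations in $\KK$.
\end{definition}

\subsection{The Integer Timeline}

\begin{proposition}\label{prop:mso}
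Let $\TT=\ZZ$. From an MSO definition of a class $\KK$ in $(\ZZ,<,0)$, one can compute a test for $\KK$.
\end{proposition}
\begin{proof}
By (F1) and (F2), there are finitely many pairs of B\"uchi automata such that $I\in\KK$ iff, for some pair, the first automaton accepts $I(-1)I(-2)\cdots$ and the second accepts $I(0)I(1)\cdots$. Guess one atom for each state. Check that exactly one state holds at each time, and that the states at $-1$ and $0$ are initial states of the two automata of one pair. Check the transitions with $+1$ and $-1$. Finally, check $\dpast_{[0,\infty)}\mathit{Acc}\wedge\dfut_{[0,\infty)}\mathit{Acc}$, where $\mathit{Acc}$ is the disjunction of the accepting states.
\end{proof}

\subsection{The Rational Timeline}

Let $\TT=\QQ$. For $n\in\ZZ$, \emph{row} $n$ is the interval $[n,n+1)$. For $c\in[0,1)$, \emph{column} $c$ is the set $c+\ZZ$. An \emph{automorphism} is an increasing bijection $f\colon\QQ\to\QQ$ with $f(0)=0$ and $f(t+1)=f(t)+1$. A class of interpretations is \emph{invariant} if it is closed under automorphisms. Our goal is a test for every invariant $\Sigma^1_2$ class of finitely variable interpretations.

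We write $\col(X)$ for an atom $Y$ defined by $Y\Leftarrow X\vee(Y+1)\vee(Y-1)$. It is the union of the columns that meet $X$. Let $Z=\col(o)$, the set of integers, and $\Pos=\dpast_{[0,\infty)}o$, the set $[0,\infty)$. We also put
\begin{align*}
\row(X)&=\dpast_{[0,1)}(Z\wedge\dfut_{[0,1)}X), & \nxt_F(X)&=\neg F\Un(F\wedge X),\\
\full(X)&=\dpast_{[0,1)}(Z\wedge\boxplus_{[0,1)}X), & \prv_F(X)&=\neg F\Si(F\wedge X).
\end{align*}
Thus $\row(X)$ is the union of the rows that meet $X$, and $\full(X)$ is the union of the rows contained in $X$. The formula $\nxt_F(X)$ holds at $t$ if $F$ has a first point after $t$ and this point is in $X$. For earlier $F$, all these expressions may be used in clauses that define $X$.

Every test starts by laying out a grid. Guess $G$, define $R\Leftarrow Z\vee(G\wedge\prv_G(R))$, and check
\[
Z\subseteq G,\qquad G=G+1,\qquad G\subseteq\nxt_G(\neg Z),\qquad G\subseteq R.
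\]
The last two checks say that each point of $G$ has a successor in its own row, and is reached from an integer in finitely many steps. So the checks succeed iff $G=\{n+g_i\mid n\in\ZZ,\ i\in\NN\}$ for some sequence $0=g_0<g_1<\dots<1$. The clauses $\Diag^\pm\Leftarrow o\vee(G\wedge\prv_G(\Diag^\pm\pm1))$ then define the diagonals $\Diag^\pm=\{\pm i+g_i\mid i\in\NN\}$. What follows works for every choice of the $g_i$.

Our first lemma stores one machine configuration in each row. This device comes from undecidability proofs for dense time \cite{AFH,Walega}.

\begin{lemma}\label{lem:machine}
Let $\LL\subseteq(\{0,1\}^\ZZ)^m$ be $\Sigma^1_1$. Let $R_1,\dots,R_m$ be earlier formulas whose truth sets are unions of rows, and let $x_j(k)=1$ iff $R_j$ contains row $k$. There is a sequence of steps that has a successful run iff $(x_1,\dots,x_m)\in\LL$.
\end{lemma}
\begin{proof}
Write the oracle $f$ of (F3) as $y=0^{f(0)}10^{f(1)}1\cdots$. We obtain a deterministic machine with the $2m+1$ binary oracles $(x_j(i))_{i\in\NN}$, $(x_j(-i))_{i\in\NN}$, and $y$, which runs forever for some $y$ with infinitely many ones iff $(x_1,\dots,x_m)\in\LL$. We may assume that it has one initially blank tape with cells $0,1,\dots$, which its head never leaves, and that an instruction executed at cell $i$ may consult bit $i$ of one oracle.

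Guess $Y$, and check $Y\subseteq G$, $Y=Y+1$, and $G\subseteq\neg Z\Un(Y\wedge\neg Z)$. This says that $Y$ is a union of infinitely many columns $g_i$. The \emph{oracle formulas} $\col(\Diag^+\wedge R_j)$, $\col(\Diag^-\wedge R_j)$, and $Y$ now give bit $i$ of each oracle throughout column $g_i$.

Define atoms $Q_s$ for the states and $T_b$ for the tape symbols. The common clauses are $Q_{\mathrm{start}}\Leftarrow o$, $T_{\mathrm{blank}}\Leftarrow G\wedge\row(o)$, $\mathit{Head}\Leftarrow Q_s$, and $T_b\Leftarrow(T_b\wedge\mathit{Away})+1$, where
\[
\mathit{Away}=\bigl(\neg Z\wedge(\neg Z\Si\mathit{Head})\bigr)\vee\bigl(\neg Z\Un(\mathit{Head}\wedge\neg Z)\bigr)
\]
says that the head is elsewhere in the same row. Consider an instruction that reads $b$ in state $s$, writes $b'$, and enters $s'$. Let $\gamma$ be $Q_s\wedge T_b$, conjoined with an oracle formula or its negation if the instruction consults one. Add $T_{b'}\Leftarrow\gamma+1$. Add a clause for $Q_{s'}$ with body $\gamma+1$, $G\wedge\prv_G(\gamma+1)$, or $G\wedge\nxt_G(\gamma+1)$, according as the head stays, moves right, or moves left.

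The assignment that describes cell $i$ at step $n$ at the point $n+g_i$ is closed under these clauses, and all its facts are derived, by induction on $n$. So it is the least solution. It remains to check $\neg Q_{\mathrm{halt}}$.
\end{proof}

The machine reads a fixed number of bits from each row. An interpretation, however, may change unboundedly often within a row, and the relative position of changes in distant rows matters. The next three lemmata bridge this gap.

\begin{definition}
A \emph{frame} is a set $F=\{n+c\mid n\in\ZZ,\ c\in C_{|n|}\}$, where $0\in C_0\subseteq C_1\subseteq\cdots$ are finite sets with union $[0,1)\cap\QQ$. We list $F$ in increasing order as $(t_k)_{k\in\ZZ}$, with $t_0=0$. It is a \emph{frame for $I$} if $I$ is constant on every \emph{gap} $(t_k,t_{k+1})$. The \emph{code} of $(I,F)$ consists of the $2|\At|+2$ binary sequences that record, for each $k\in\ZZ$, whether $t_k\in\ZZ$, whether $t_k-1\in F$, and, for each $p\in\At$, whether $p$ holds at $t_k$ and whether $p$ holds on $(t_k,t_{k+1})$.
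\end{definition}

An interpretation has a frame iff it is finitely variable. To obtain one, put into $C_n$ the number $0$, the columns of the change points in rows $-n,\dots,n$, and the first $n$ elements of an enumeration of $[0,1)\cap\QQ$.

\begin{lemma}\label{lem:code}
If $(I,F)$ and $(I',F')$ have the same code, then some automorphism maps $I$ to $I'$.
\end{lemma}
\begin{proof}
The code determines $|C_n|$ and the positions that the elements of $C_n$ occupy in $C_{n+1}$. Hence the increasing bijections $C_n\to C'_n$ extend one another. Their union is an increasing bijection $h$ of $[0,1)\cap\QQ$ onto itself. The automorphism $n+c\mapsto n+h(c)$ maps $F$ onto $F'$, so it maps each $t_k$ to $t'_k$ and each gap onto the corresponding gap. As the codes agree, it maps $I$ to $I'$.
\end{proof}

\begin{lemma}\label{lem:frame}
There is a sequence of steps that has a successful run iff the earlier atom $F$ is a frame for the interpretation of $\At$.
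\end{lemma}
\begin{proof}
Define $R'\Leftarrow o\vee(F\wedge(\prv_F(R')\vee\nxt_F(R')))$, and check $Z\subseteq F\subseteq R'$. This says that, for each $n\in\ZZ$, the set $C_n$ of columns used by $F$ in row $n$ is finite and contains $0$. Next check
\[
\col(F)=\QQ,\qquad (F\wedge\Pos)+1\subseteq F,\qquad (F\wedge\neg(\Pos+1))-1\subseteq F.
\]
This says that every column is used, that $C_0\subseteq C_1\subseteq\cdots$, and that $C_0\subseteq C_{-1}\subseteq\cdots$. Constancy on the gaps is checked by $F\subseteq(p\Un F)\vee(\neg p\Un F)$ for each $p\in\At$.

It remains to enforce $C_n=C_{-n}$. Define
\[
X\Leftarrow\row(o)\vee\Bigl(\row\bigl(\Diag^-\wedge\col(\Diag^+\wedge\full(\neg F\vee\col(F\wedge X)))\bigr)-1\Bigr),
\]
and check $X\vee\Pos$. The clause puts row $0$ into $X$. For $n\geq0$, it adds row $-n-1$ once every column in $C_n$ meets $F\cap X$. If $C_n\subseteq C_{-n}$ for all $n\geq0$, all negative rows are added, by induction. Suppose instead that $c\in C_n\setminus C_{-n}$. Then $c\in C_{n'}$ for all $n'\geq n$, so the union of rows $-n,\dots,0$ is closed under the clause, and the check fails. The reverse inclusions are enforced symmetrically: exchange the two diagonals, replace $-1$ by $+1$, and check that the defined set contains $\Pos$.
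\end{proof}

The next lemma moves the information in the $k$-th gap to the $k$-th row. Two sequences of points advance in turn, each waiting for the other, so that a mismatch leaves the rest of both underived.

\begin{lemma}\label{lem:transport}
Let the earlier atom $F$ be a frame. There is a sequence of steps that guesses $B$ and $B'$, has a successful run, and in every successful run satisfies the following. The set $B$ consists of one point $b_k$ in each gap $(t_k,t_{k+1})$, and for every formula $\varphi$ the set $\row(B'\wedge\col(B\wedge\varphi))$ is the union of the rows $k$ with $b_k\in\varphi$.
\end{lemma}
\begin{proof}
Check $B\cap F=\emptyset$ and $F\subseteq\nxt_{B\vee F}(B\wedge\nxt_{B\vee F}(F))$. This says that $B$ consists of one point $b_k$ in each gap. The same checks with $Z$ in place of $F$ ensure that $B'$ consists of one point $b'_k$ in each $(k,k+1)$. Define $U\Leftarrow(B\vee U)+1$ and check $B\cap U=\emptyset$, so that the $b_k$ lie in distinct columns. Do the same for $B'$. It now suffices to enforce that $b_k$ and $b'_k$ lie in the same column for every $k$.

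Define simultaneously
\begin{align*}
X&\Leftarrow B\wedge\bigl(\prv_F(o)\vee\prv_B(X\wedge\col(X'))\bigr),\\
X'&\Leftarrow B'\wedge\bigl(\prv_Z(o)\vee\prv_{B'}(X'\wedge\col(X))\bigr),
\end{align*}
and check $B\wedge\Pos\subseteq X$. The clauses derive $b_0\in X$ and $b'_0\in X'$. They derive $b_{k+1}\in X$ once $b_k$ is in $X$ and shares its column with a point of $X'$, and likewise for $b'_{k+1}$. If the columns match for all $k\geq0$, the check succeeds by induction. Otherwise, let $k\geq0$ be the first mismatch. Since columns are distinct within each sequence, $b_k$ shares its column with none of $b'_0,\dots,b'_k$, and $b'_k$ with none of $b_0,\dots,b_k$. So $X=\{b_0,\dots,b_k\}$ and $X'=\{b'_0,\dots,b'_k\}$ are closed under the clauses, and the check fails.

For $k\leq0$, use a second copy of the clauses with $\nxt_B$ and $\nxt_{B'}$ in place of $\prv_B$ and $\prv_{B'}$, and with $\neg\Pos$ in place of $\Pos$ in the check. Finally, a successful run exists: each gap meets infinitely many columns, so the $b_k$ can be chosen one at a time in fresh columns, and these determine the $b'_k$.
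\end{proof}

\begin{proposition}\label{prop:sigma}
Let $\TT=\QQ$. Every invariant $\Sigma^1_2$ class $\KK$ of finitely variable interpretations over $\At$ has a test.
\end{proposition}
\begin{proof}
Suppose first that $\KK$ is $\Sigma^1_1$. Let $\LL$ be the set of codes of pairs $(I,F)$ with $I\in\KK$ and $F$ a frame for $I$. It is $\Sigma^1_1$, since we can quantify existentially over $I$, $F$, and $(t_k)$, and all conditions other than $I\in\KK$ are arithmetical. Guess $F$ and apply Lemmata~\ref{lem:frame} and~\ref{lem:transport}. The formulas $\prv_F(Z)$, $\prv_F(F+1)$, $\prv_F(p)$, and $p$, evaluated at $b_k$, give the $k$-th bits of the code. Lemma~\ref{lem:transport} places these bits on row $k$, and Lemma~\ref{lem:machine} verifies that the code is in $\LL$. Every member of $\KK$ has a successful run. Conversely, an interpretation with a successful run shares a code with a member of $\KK$, so it is in $\KK$ by Lemma~\ref{lem:code} and invariance.

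Now let $\KK$ be $\Sigma^1_2$, and take the orders $\prec_{I,y}$ from (F4). For a new atom $W$, let $C(W)\subseteq[0,1)$ be the set of columns that meet $W$. Let $\KK'$ consist of the finitely variable interpretations $(I,W)$ such that $W\cap\ZZ=\emptyset$ and, for some $y$ and some automorphism $f$, the order $\prec_{f(I),y}$ embeds into $(C(W),<)$. This class is $\Sigma^1_1$. It is invariant, because automorphisms form a group and preserve the order of the columns.

We claim that $I\in\KK$ iff there is $W$ such that $(I,W)\in\KK'$ and $C(W)$ is well-ordered. If $I\in\KK$, choose $y$ with $\prec_{I,y}$ a well-order, choose an embedding $e$ of this order into $(0,1)\cap\QQ$, and let $W$ consist of the points $n+e(n)$. Conversely, if such a $W$ exists, then some $\prec_{f(I),y}$ is a well-order. So $f(I)\in\KK$, and hence $I\in\KK$.

The test for $\KK$ guesses $W$, runs the test for $\KK'$, defines
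\[
X\Leftarrow\col(W)\wedge\bigl((\neg\col(W)\vee X)\Si Z\bigr)
\]
with $\col(W)$ computed in an earlier step, and checks $\col(W)\subseteq X$. A point of $\col(W)$ enters $X$ once all earlier points of $\col(W)$ in its row have entered. So $X$ is the well-ordered initial part of $\col(W)$ in each row, and the check succeeds iff $C(W)$ is well-ordered.
\end{proof}

\begin{remark}\label{rem:uniform}
Apart from the machine, this test consists of a fixed list of steps and one copy of a fixed list of steps for each atom. Suppose that classes $\KK_n$, with lists of atoms computable from $n$, are given by one $\Sigma^1_2$ formula with the parameter $n$. Then the sets $\LL$ in the proof are given by one $\Sigma^1_1$ formula with the parameter $n$. So a single machine, which takes $n$ as input and addresses its oracles by number, serves for all the $\KK_n$.
\end{remark}

\section{Approximation Fixpoint Theory for Metric Theories}\label{sec:main}

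We now apply the tests to equilibrium models. One difficulty remains: the program must be independent of the dataset, and it has no separate copy of the dataset to inspect. We let it guess a part of the dataset, and use foundedness to confirm the guess.

\begin{definition}
A program $\Pi$ \emph{represents} a theory $\Gamma$ over $\At$ if, for every dataset $\db$ over $\At$, the restrictions to $\At$ of the stable models of $\db$ and $\Pi$ are exactly the finitely variable equilibrium models of $\db$ and $\Gamma$.
\end{definition}

For propositional $\Gamma$, let $\KK_\Gamma$ be the class of pairs $(I,E)$ of finitely variable interpretations over $\At$ such that $I$ is in equilibrium for $\Gamma$ above $E$. We regard such a pair as one interpretation, using a copy $p'$ of each $p\in\At$ for $I$, and a copy $p''$ for $E$.

\begin{lemma}\label{lem:data}
Let $\Gamma$ be propositional. From a test for $\KK_\Gamma$, one can compute in polynomial time a propositional program that represents $\Gamma$.
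\end{lemma}
\begin{proof}
Guess $o$, and check $\Diamond o$ and $o\to\boxplus_{(0,\infty)}\neg o$, so that $o$ holds at exactly one point. Guess the atoms $p'$ and $p''$, and run the test. Both the steps and $\KK_\Gamma$ are invariant under translations of the timeline. Hence, wherever $o$ lies, the guesses that can pass are exactly the pairs $(I,E)\in\KK_\Gamma$. Next define
\begin{equation}\label{eq:go}
\mathit{Go}\Leftarrow\bigwedge_{p\in\At}\Box(p\vee\neg p''),\qquad\quad p\Leftarrow p'\wedge\mathit{Go}\quad(p\in\At).
\end{equation}
The facts of $\db$ belong to this step. Finally, check $\mathit{Go}$, and check $p\subseteq p'$ for each $p\in\At$.

If $E\not\subseteq I_\db$, then $I_\db$ with $\mathit{Go}=\emptyset$ is closed under \eqref{eq:go}, and the first check fails. If $E\subseteq I_\db$, then $\mathit{Go}$ holds everywhere, and the atoms of $\At$ receive $I_\db\cup I$. So the run succeeds iff $E\subseteq I_\db\subseteq I$, and its restriction to $\At$ is then $I$. In this case $I$ is in equilibrium above $I_\db$, since every $H$ that contains $I_\db$ contains $E$. Conversely, every finitely variable equilibrium model is obtained by guessing $E=I_\db$. We conclude by Lemma~\ref{lem:layer}.
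\end{proof}

\begin{theorem}\label{thm:Z}
Let $\TT=\ZZ$. From a propositional metric theory $\Gamma$ over $\At$, one can compute a propositional program $\Pi$ with the following property. For every dataset $\db$ over $\At$, the equilibrium models of $\db$ and $\Gamma$ are exactly the restrictions to $\At$ of the two-valued stable fixpoints of $\Psi_{\db,\Pi}$.
\end{theorem}
\begin{proof}
For each interval $\delta$, the relation $t'-t\in\delta$ is first-order definable in $(\ZZ,<)$. Hence $(H,I)\models\Gamma$ is a first-order condition on $H$ and $I$. Quantifying over $H$ gives an MSO definition of $\KK_\Gamma$. Apply Proposition~\ref{prop:mso} and Lemma~\ref{lem:data}.
\end{proof}

\begin{theorem}\label{thm:Q}
Let $\TT=\QQ$. From a metric theory $\Gamma$ over $\At$, possibly with variables, one can compute in polynomial time a program $\Pi$ with the following property. For every dataset $\db$ over $\At$, the finitely variable equilibrium models of $\db$ and $\Gamma$ are exactly the restrictions to $\At$ of the two-valued stable fixpoints of $\Psi_{\db,\Pi}$. If $\Gamma$ is propositional, so is $\Pi$.
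\end{theorem}
\begin{proof}
We may assume that all finite endpoints in $\Gamma$ are integers. Otherwise, stretch time by the product of their denominators, and shrink the resulting program by the same factor.

\emph{Propositional theories.} Automorphisms preserve $t'-t\in\delta$ when $\delta$ has integer or infinite endpoints, so $\KK_\Gamma$ is invariant. The table of truth sets of all subformulas of $\Gamma$ in $(H,I)$ and $(I,I)$ is the unique solution of an arithmetical condition in $\Gamma$, $H$, and $I$. Hence $(H,I)\models\Gamma$ is $\Delta^1_1$, and $\KK_\Gamma$ is $\Sigma^1_2$, uniformly in $\Gamma$ and its list of atoms. Proposition~\ref{prop:sigma} and Lemma~\ref{lem:data} give a program that represents $\Gamma$.

By Remark~\ref{rem:uniform}, one machine $\mathfrak M$ serves for all propositional theories. In Lemma~\ref{lem:machine}, we use the machine that writes $\Gamma$ on its tape and then simulates $\mathfrak M$. When $\mathfrak M$ asks for bit $i$ of oracle $j$, this machine reads $j$ into its finite control, walks to cell $i$, and consults that oracle. It has polynomially many instructions, so the whole construction takes polynomial time.

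\emph{Theories with variables.} We write rules whose instances over $\Delta$ carry out the construction above for $\Gamma_\Delta$. Include $\Dom(a)\leftarrow\top$ for each constant $a$ of $\Gamma$, and $\Dom(x_i)\leftarrow\Diamond P(x_1,\dots,x_k)$ for each $P\in\At$ and each argument position $i$. In every other rule, add $\Dom(x)$ to the body for each variable $x$. The program is then safe, and it will mention no constants beyond those of $\Gamma$. Whatever $I$ is, in $\lfp\Psi^1_{\db,\Pi}(\cdot,I)$ the predicate $\Dom$ holds exactly on $\Delta$ at all times. We may thus treat $\Dom$ as given, and apply Lemma~\ref{lem:layer} to the instances of the other rules over $\Delta$.

Guess a binary predicate, check that it is a strict linear order on $\Delta$ that does not depend on time, and define its relations $\mathit{First}$, $\mathit{Succ}$, and $\mathit{Last}$. Each step that was repeated for every atom is now written once for each $P(x_1,\dots,x_k)$. Only two parts of the construction involve all the atoms together.

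The first is the conjunction in \eqref{eq:go}. A conjunction of $\varphi(x)$ over $x\in\Delta$ is computed within the same define step by
\begin{gather*}
\mathit{Upto}(x)\Leftarrow\mathit{First}(x)\wedge\varphi(x),\qquad
\mathit{Upto}(y)\Leftarrow\mathit{Upto}(x)\wedge\mathit{Succ}(x,y)\wedge\varphi(y),\\
\mathit{All}\Leftarrow\mathit{Upto}(x)\wedge\mathit{Last}(x).
\end{gather*}
Several variables are treated one at a time, with the others as parameters.

The second is the machine. Replace each $Q_s$ by $Q_s(x_1,\dots,x_k)$, where $k\geq1$ bounds the arities in $\At$. The arguments act as registers that hold elements of $\Delta$, initially the first one. An instruction may now reset a register, advance it, test whether it holds the last element or a given constant of $\Gamma$, or consult an oracle of the ground atom named by the registers. Each of these actions needs one more earlier literal in the clauses of the instruction. For a constant $a$, this literal uses a predicate defined by $\mathit{Is}_a(a)\Leftarrow\top$.

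The machine writes $\Gamma$, and runs through $\Delta$ to find $|\Delta|$ and the positions of the constants of $\Gamma$. It then computes $\Gamma_\Delta$ by a fixed routine and simulates $\mathfrak M$ on it. To answer a query about a ground atom, it first loads the arguments into the registers by counting along $\mathit{Succ}$. Its list of instructions is independent of $\Delta$ and has size polynomial in $\Gamma$.

For each guessed order, the instances over $\Delta$ therefore consist of a test for $\KK_{\Gamma_\Delta}$ and the steps of Lemma~\ref{lem:data}. Their successful runs restrict to exactly the required models.
\end{proof}

\section{The Limits of the Correspondence}\label{sec:limits}

In this section, we show that the restrictions in Theorems~\ref{thm:Z} and~\ref{thm:Q} cannot be removed. In each case, we prove that stable models are closed under a cut-and-paste operation, and then give a theory whose equilibrium models are not. The counting is in the style of crossing-sequence arguments \cite{Hennie}, and both theories use the saturation technique of Eiter and Gottlob \cite{EG95}. The main work is to show that pasting preserves foundedness.

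We start with a normal form. Call a propositional program \emph{simple} for $\db$ if each of its rules is of one of three kinds:
\begin{itemize}
\item a \emph{local rule}, whose head is an atom and whose body is a conjunction of atoms and negated atoms;
\item a \emph{shift rule} $p\leftarrow q+1$ or $p\leftarrow q-1$;
\item an \emph{open rule} $h\leftarrow M$, where $M$ is $\boxplus_\delta q$, $\boxminus_\delta q$, $q\Un_\delta q'$, or $q\Si_\delta q'$, the interval $\delta$ is $(0,1)$ or $(0,\infty)$, and $h$ occurs neither in $\db$ nor in another head.
\end{itemize}
In the last case, we call $M$ an \emph{open body} and each $(h,t)$ an \emph{open fact}. Over $\ZZ$, only $\delta=(0,\infty)$ occurs.

\begin{lemma}\label{lem:simple}
Suppose that all finite endpoints in $\Pi$ and $\db$ are integers. There is a simple program whose stable models with $\db$ restrict to exactly the stable models of $\db$ and $\Pi$. For fixed $\Pi$ and a fixed set of predicates, its number of atoms is polynomial in the number of constants of $\db$.
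\end{lemma}
\begin{proof}
By safety and induction on the stages, no atom with a constant outside $\Pi$ and $\db$ is ever derived. Drop the ground rules with such an atom in the head, and replace such atoms by $\bot$ in the bodies. Polynomially many distinct ground rules remain. Replace $\boxplus_\delta M\leftarrow B$ by $q\leftarrow B$ and $M\leftarrow\dpast_\delta q$ with $q$ fresh, and treat $\boxminus_\delta$ symmetrically, until all heads are atoms or $\top$. Drop the rules with head $\top$.

Each interval is a finite union of sets $\{k\}$, $k+(0,1)$, and $k+(0,\infty)$ with $k\in\NN$. So each metric atom can be rewritten using only $\wedge$, $\vee$, shifts, and the operators of open bodies. For boxes this is immediate, and diamonds are instances of $\Un$ and $\Si$. For $\Un$, we have $M\Un_{[0,0]}M'\equiv M'$ and, for $k\geq1$ and $\delta\in\{(0,1),(0,\infty)\}$,
\[
M\Un_{[k,k]}M'\equiv\boxplus_{(0,k)}M\wedge(M'-k),\qquad
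M\Un_{k+\delta}M'\equiv\boxplus_{(0,k]}M\wedge((M\Un_\delta M')-k),
\]
where a box over an empty set is $\top$. The case of $\Si$ is symmetric.

Finally, name all subformulas, including $\top$ and $\bot$, as in Lemma~\ref{lem:layer}. In a stable model, each name has the truth set of its subformula, so negated atoms keep their values. With these values fixed, naming preserves the least fixpoint.
\end{proof}

\subsection{Rational Time without Finite Variability}

A column can hold exponentially many patterns in $N$ consecutive rows. We show that, in a suitable interval of columns, the rest of a stable model distinguishes only polynomially many kinds of pattern.

\begin{lemma}\label{lem:exchange}
Let $\TT=\QQ$, let all finite endpoints in $\db$ be integers, and let $\Pi$ be simple for $\db$, with $m$ atoms in $\Pi$ and $\db$ together. Let $I$ be a stable model and $N\geq1$. There are a non-empty open interval $J'\subseteq(0,1)$ and a colouring of $J'$ with at most $3^{16m^2}(2mN+2)^{4m}$ colours such that the following holds. If $c,c'\in J'$ have the same colour, then
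\[
I'(t)=\begin{cases}I(r+c')&\text{if }t=r+c\text{ with }r\in\{1,\dots,N\},\\ I(t)&\text{otherwise}\end{cases}
\]
is a stable model of $\db$ and $\Pi$.
\end{lemma}
\begin{proof}
Let $H_\alpha$ be the stages of $I$. Unless stated otherwise, $r$ ranges over $0,\dots,N+1$. All open intervals are non-empty.

\emph{Choice of the interval.} For an open interval $J\subseteq(0,1)$, let $\sigma(q,r)$ be the least $\alpha$ such that $q$ holds throughout $r+J$ in $H_\alpha$, or $\infty$ if there is none. These finitely many values cannot increase when $J$ shrinks. So we can fix $J$ such that no further shrinking changes any of them.

For each $q$ and $r$, pick a point of $r+J$ where $\rho(q,\cdot)$ is least. Let $J_1\subseteq J$ be an open interval to the right of the columns of all these points. Pick points of least rank in each $r+J_1$ in the same way, and let $J'\subseteq J_1$ be an open interval to the left of their columns. Every stage $H$, including $I$, then has two properties.
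\begin{enumerate}
\item[(a)] If $q$ holds in $H$ on an open subinterval of $r+J$, then it holds throughout $r+J$.
\item[(b)] If $q$ holds in $H$ at a point of $r+J'$, then it holds at a point of $r+J$ to the left of $r+J'$, and at one to the right of $r+J'$.
\end{enumerate}
For any $H$ with these properties, obtain $H^\circ$ by deleting $q$ from $r+J'$ whenever $q$ does not hold throughout $r+J$.

\emph{Claim 1. Each open body has the same truth set in $H$ and in $H^\circ$. Its truth value is constant on $r+J'$ for $1\leq r\leq N$.}

Since $H^\circ\subseteq H$, truth in $H^\circ$ implies truth in $H$. Conversely, by (a), if $q$ holds on an open interval in $H$, it still does in $H^\circ$. This settles boxes and left operands. Suppose that $q\Un_\delta q'$ holds in $H$ at $t$, with a witness $t'\in r+J'$. Then $q$ holds on $(t,t')$, and hence throughout $r+J$ by (a). Let $t^-<t'<t^+$ be the points that (b) provides for $q'$. If $t<t^-$, then $t^-$ is a witness in $H^\circ$. Otherwise $t\in r+J$, so $0<t^+-t<1$, and $t^+$ is a witness in $H^\circ$. The case of $\Si$ is symmetric.

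For constancy, let $c_1,c_2\in J'$, and take an increasing bijection of $J'$ that sends $c_1$ to $c_2$. Apply it in each of the rows $0,\dots,N+1$, fixing all other points. This map preserves $H^\circ$. For $1\leq r\leq N$, it sends $r+c_1\pm\delta$ onto $r+c_2\pm\delta$ for both values of $\delta$. This proves Claim 1.

By Claim 1 and (a), for $1\leq r\leq N$, all open facts $(h,t)$ with $t\in r+J'$ have the same rank $\sigma(h,r)$.

\emph{The colouring.} Let $\Theta=\{\sigma(q,r)\mid q\text{ an atom},\ 1\leq r\leq N\}\cup\{\infty\}$. The colour of $c$ records how the ranks $\rho(q,r+c)$ with $r\in\{0,1,N,N+1\}$ compare with each other and with the elements of $\Theta$. There are at most $4m$ such ranks, and each has at most $2mN+2$ possible positions relative to $\Theta$. This gives the stated bound. Fix $c$ and $c'$ of the same colour, and call $\{1+c,\dots,N+c\}$ the \emph{segment}.

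\emph{$I'$ is closed under the rules.} As $\infty\in\Theta$, the columns $c$ and $c'$ of $I$ agree in rows $0$ and $N+1$. So, in rows $0,\dots,N+1$, column $c$ of $I'$ is a copy of column $c'$ of $I$. Hence $I'$ satisfies the local and shift rules. It contains $I_\db$, which is constant on each $r+(0,1)$.

Next, $I'$ inherits (a) and (b) from $I$: an open interval can be shrunk to avoid the segment, and the new values on the segment already occur in $r+J'$. Also, an atom holds throughout $r+J$ in $I'$ iff it does in $I$, so $(I')^\circ=I^\circ$. By Claim 1, open bodies have the same truth sets in $I$ and $I'$, and the two interpretations have the same open facts. Thus $I'$ satisfies the open rules too. It follows that $\Lambda=\lfp\Psi^1_{\db,\Pi}(\cdot,I')$ is contained in $I'$.

\emph{$I'$ is founded.} We show that $I'\subseteq\Lambda$. Call a fact $(q,r+c')$ \emph{copied} if $(q,r+c)\in\Lambda$.

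\emph{Claim 2. Let $\beta$ be an ordinal. Suppose that, in column $c'$, all facts of rank below $\beta$ in rows $0$ and $N+1$ are copied, and all open facts of rank at most $\beta$ in rows $1,\dots,N$ are copied. Then all facts of rank at most $\beta$ in rows $1,\dots,N$ of column $c'$ are copied.}

Indeed, such a fact is open, or belongs to $I_\db$, or is derived by a local or shift rule from facts of smaller rank in rows $0,\dots,N+1$ of column $c'$. In the last case, the premises are copied, by hypothesis or by induction on the rank. The same rule then applies in column $c$, where the negated atoms have the same values. This proves Claim 2.

We now prove, by induction on $\alpha$, that
\begin{enumerate}
\item[(i)] $\Lambda$ contains all open facts of $H_\alpha$, and all facts of $H_\alpha$ outside the segment;
\item[(ii)] $H_\alpha^\circ\subseteq\Lambda$.
\end{enumerate}
For (i), only facts of rank $\alpha$ need attention. If such a fact is open, its body holds in some $H_\gamma$ with $\gamma<\alpha$. By Claim 1 the body holds in $H_\gamma^\circ\subseteq\Lambda$, so the fact is in $\Lambda$.

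Any other fact of rank $\alpha$ outside the segment is in $I_\db$, or is derived by a local or shift rule from facts of smaller rank. The induction hypothesis covers these premises, unless the rule is a shift rule with premise $(q,r+c)$ for some $r\in\{1,N\}$. In that case, let $\gamma=\rho(q,r+c)<\alpha$ and $\beta=\rho(q,r+c')$. As the colours agree, $\beta\neq\infty$, and we verify the hypotheses of Claim 2 for $\beta$. If a fact in row $0$ or $N+1$ of column $c'$ has rank below $\beta$, its counterpart in column $c$ has rank below $\gamma$. If an open fact in rows $1,\dots,N$ of column $c'$ has rank $\theta\leq\beta$, then $\theta\in\Theta$, so $\theta\leq\gamma$, and its counterpart also has rank $\theta$. In both cases the counterpart is in $\Lambda$, by induction. Claim 2 gives $(q,r+c)\in\Lambda$, which proves (i).

For (ii), it remains to consider a fact $(q,r+c)$ of $H_\alpha^\circ$ in the segment. Then $\theta=\sigma(q,r)\leq\alpha$. Since $\theta\in\Theta$ and the colours agree, a fact in row $0$ or $N+1$ has rank below $\theta$ in column $c'$ iff it does in column $c$. Open facts in rows $1,\dots,N$ have equal ranks in the two columns. So (i) gives the hypotheses of Claim 2 for $\beta=\theta$. As $\rho(q,r+c')\leq\theta$, we obtain $(q,r+c)\in\Lambda$.

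Finally, take $\alpha$ with $H_\alpha=I$. By (i), $\Lambda$ contains all open facts of $I$ and all facts of $I$ outside the segment. Claim 2 with $\beta=\alpha$ supplies the facts of $I'$ in the segment. Hence $\Lambda=I'$.
\end{proof}

\begin{theorem}\label{thm:noQ}
Let $\TT=\QQ$. There is a propositional metric theory $\Gamma$ over $\{p,u,v\}$ such that no program and dataset have stable models whose restrictions to $\{p,u,v\}$ are exactly the equilibrium models of the empty dataset and $\Gamma$.
\end{theorem}
\begin{proof}
Let $\eta=u\vee(p\wedge\boxplus_{(0,1)}(v\vee p))\vee(\neg p\wedge\boxplus_{(0,1)}(v\vee\neg p))$, and let $\Gamma$ consist of
\begin{gather}
p\vee\neg p,\qquad\neg\neg u,\qquad\neg\neg v,\label{eq:a}\\
u\leftrightarrow(u+1),\qquad v\leftrightarrow(v+1),\qquad u\vee\boxplus_{(0,1)}u,\qquad v\vee\boxplus_{(0,1)}v,\label{eq:b}\\
(\boxplus_{(0,1)}v)\to u,\qquad(\boxminus_{(0,1)}u)\to v,\label{eq:c}\\
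(\Box\eta)\to u,\qquad\dfut_{[0,\infty)}\boxplus_{[0,\infty)}\eta.\label{eq:d}
\end{gather}
We have $(I,I)\models\Gamma$ iff $u$ and $v$ hold everywhere in $I$. Take such an $I$ and some $H\subseteq I$, and let $U$ and $V$ be the sets where $u$ and $v$ fail in $H$. In $(H,I)$, line \eqref{eq:a} says that $H$ and $I$ agree on $p$. Line \eqref{eq:b} says that each of $U$ and $V$ is empty or a single column. Line \eqref{eq:c} then says that either both are empty, or $U=a+\ZZ$ and $V=b+\ZZ$ with $a<b<a+1$. In the latter case, $\eta$ fails exactly at the points $a+k$ with $k$ in
\[
S(a,b)=\{k\in\ZZ\mid p\text{ has different values at }a+k\text{ and }b+k\},
\]
and line \eqref{eq:d} says that $S(a,b)$ is non-empty and bounded above. So $I$ is an equilibrium model iff no set $S(a,b)$ with $a<b<a+1$ is non-empty and bounded above.

Suppose that $\Pi$ and $\db$ capture these models, and let $d\geq1$ be a common denominator of their finite endpoints. There are countably many periodic sequences in $\{0,1\}^\ZZ$. So we can assign such a sequence $x_c$ to each rational $c\in(0,1)$ in such a way that every periodic sequence is assigned to a dense set of points. Let $u$ and $v$ hold everywhere, and let $p$ hold exactly at the points $k+c/d$ with $x_c(k)=1$. Every $S(a,b)$ is periodic, so this is an equilibrium model. It therefore extends to a stable model.

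Stretch time by $d$ and apply Lemma~\ref{lem:simple}. We obtain a stable model $I$ of a simple program, in which $p$ holds at $kd+c$ iff $x_c(k)=1$. Apply Lemma~\ref{lem:exchange} with $N=nd$, where $n$ is so large that $2^n$ exceeds the bound on the number of colours. By density, all $2^n$ words $x_c(1)\cdots x_c(n)$ occur with $c\in J'$. Hence two points $c,c'\in J'$ have the same colour and different words.

In the stable model $I'$, the sequence $x_c$ has been changed on a non-empty subset of $\{1,\dots,n\}$. Some other point $c''\in(0,1)$ still carries the original sequence $x_c$. In the original time scale, the columns $c/d$ and $c''/d$ thus differ on a non-empty finite set. So $I'$ does not restrict to an equilibrium model, a contradiction.
\end{proof}

\subsection{Integer Time with Variables}

\begin{lemma}\label{lem:glue}
Let $\TT=\ZZ$, and let $\Pi$ be simple for $\db$, with $m$ atoms in $\Pi$ and $\db$ together. The stable models can be coloured with at most $(4m+1)^{4m}$ colours so that the following holds. If $I_1$ and $I_2$ have the same colour, then the interpretation $I$ that equals $I_1$ on $t\leq0$ and $I_2$ on $t\geq1$ is a stable model.
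\end{lemma}
\begin{proof}
The \emph{left ports} are the atoms evaluated at $0$ and the past open bodies evaluated at $1$. Their truth depends only on the left half $t\leq0$. The \emph{right ports} are the atoms evaluated at $1$ and the future open bodies evaluated at $0$. Their truth depends only on the right half. The truth of a positive body atom at $t\leq0$ is a monotone function of the left half and the right ports. For example, $q\Un q'$ holds at $t$ iff it has a witness in $(t,0]$, or $q$ holds on $(t,0]$ and $q\Un q'$ holds at $0$. The symmetric statement holds for $t\geq1$.

The rank of a port in a stable model is the first stage at which it is true, or $\infty$. The colour records which ports are true, and how their ranks compare. There are at most $4m$ ports, which gives the bound.

If $I_1$ and $I_2$ have the same colour, the same ports are true in $I_1$, $I_2$, and $I$. So $I$ is a fixpoint of $\Psi^1_{\db,\Pi}(\cdot,I)$. Let $\Lambda\subseteq I$ be the least fixpoint. By induction on the stages of $I_1$, we have:
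\begin{itemize}
\item[($*$)] if all right ports of rank below $\alpha$ in $I_1$ are true in $\Lambda$, then $\Lambda$ contains the left half of stage $\alpha$ of $I_1$.
\end{itemize}
The mirror image of ($*$) holds for $I_2$. We show that every true port is true in $\Lambda$, by induction along the common order of the ranks. For a left port of rank $\alpha$ in $I_1$, the induction hypothesis gives the premise of ($*$), and its conclusion makes the port true in $\Lambda$. For a right port, we use $I_2$ instead. One more application of ($*$) and its mirror image gives $I\subseteq\Lambda$.
\end{proof}

\begin{theorem}\label{thm:noZ}
Let $\TT=\ZZ$. There is a metric theory with predicates of arity at most $1$ that no program represents.
\end{theorem}
\begin{proof}
Let $\zeta=\exists x\,((u(x)\wedge\neg P(x))\vee(v(x)\wedge P(x)))$. Let $\Gamma$ consist of $K(a_1)$, for a constant $a_1$, and the universal closures of
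\begin{gather*}
P(x)\vee\neg P(x),\qquad u(x)\vee v(x),\qquad s\to u(x)\wedge v(x),\qquad\neg\neg s,\\
u(x)\leftrightarrow(u(x)+1),\qquad v(x)\leftrightarrow(v(x)+1),\qquad s\leftrightarrow(s+1),\\
o\wedge(\boxminus_{[0,\infty)}\zeta\vee\boxplus_{(0,\infty)}\zeta)\to s.
\end{gather*}
Let $\db_n$ state that $o$ holds at $0$ and that $K(a_1),\dots,K(a_n)$ hold everywhere, so $\Delta=\{a_1,\dots,a_n\}$. Consider the interpretations $I$ in which $o$ and $K$ are as in $\db_n$, all the atoms $s$, $u(a_i)$, and $v(a_i)$ hold everywhere, and $P$ has an arbitrary extension $P_t\subseteq\Delta$ at each time $t$. They all satisfy $(I,I)\models\Gamma$.

Suppose that $I_{\db_n}\subseteq H\subsetneq I$ and $(H,I)\models\Gamma$. Then $H$ agrees with $I$ on $o$, $K$, and $P$, and $s$ is false everywhere in $H$. The predicates $u$ and $v$ have constant extensions $U$ and $V$ with $U\cup V=\Delta$. So $\zeta$ fails at $t$ iff $U=P_t$ and $V=\Delta\setminus P_t$. The last formula of $\Gamma$ now forces $P_t=P_{t'}$ for some $t\leq0<t'$. Conversely, any such pair yields such an $H$. Hence $I$ is an equilibrium model iff no extension of $P$ occurs in both halves of the timeline.

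For each non-empty family $\mathcal F\subsetneq2^\Delta$, choose such an $I$ with $\{P_t\mid t\leq0\}=\mathcal F$ and $\{P_t\mid t\geq1\}=2^\Delta\setminus\mathcal F$. If a program represents $\Gamma$, these $2^{2^n}-2$ equilibrium models extend to stable models of a simple program with polynomially many atoms in $n$, by Lemma~\ref{lem:simple}. For large $n$, two of them receive the same colour in Lemma~\ref{lem:glue}. Name their families so that $\mathcal F\not\subseteq\mathcal F'$. Joining the left half for $\mathcal F$ to the right half for $\mathcal F'$ gives a stable model in which a set of $\mathcal F\setminus\mathcal F'$ occurs in both halves, a contradiction.
\end{proof}

\section{Comparison with Previous Work}\label{sec:comparison}

In this section, we first return to the question on MEL raised in \cite{Pollaci}, and then discuss earlier translations.

A \emph{timed trace} \cite{Becker} is a finite or infinite sequence of states $T_i\subseteq\At$, with times $0=\tau(0)\leq\tau(1)\leq\cdots$ in $\NN$. The temporal operators of MEL quantify over states and compare differences $\tau(j)-\tau(i)$ with constants. A \emph{metric equilibrium model} is a total HT-model whose ``here'' component cannot be made smaller while $\tau$ is kept. We define the \emph{layout} of a timed trace to be the interpretation that has $T_i\cup\{\mathit{on}\}$ at time $i+\tau(i)$ and is empty elsewhere, where $\mathit{on}$ is a new atom. The layout determines the trace.

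\begin{corollary}\label{cor:mel}
Let $\TT$ be $\ZZ$ or $\QQ$. From a finite MEL theory over $\At$, one can compute a propositional program whose stable models with the dataset $\{o@[0,0]\}$, restricted to $\At\cup\{\mathit{on}\}$, are exactly the layouts of the metric equilibrium models of the theory. Over $\QQ$, this takes polynomial time.
\end{corollary}
\begin{proof}
It suffices to guess the atoms and run a test for the class of these layouts. For $i\leq j$, the difference $\tau(j)-\tau(i)$ is the number of integers without $\mathit{on}$ between the two states. Over $\ZZ$, comparing this number with a constant is a first-order condition. So the class is MSO-definable, and Proposition~\ref{prop:mso} applies. Over $\QQ$, layouts are finitely variable and are fixed by all automorphisms. The class is $\Sigma^1_2$ uniformly in the theory, by the argument in the proof of Theorem~\ref{thm:Q}. So Proposition~\ref{prop:sigma} and Remark~\ref{rem:uniform} apply, with the same bound on the running time.
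\end{proof}

Pollaci's theorem \cite{Pollaci} treats theories that are already programs. For these, the identity translation works on both timelines and for all models. Theorems~\ref{thm:Z} and~\ref{thm:Q} remove the restriction to rules. Remark~\ref{rem:aux} and Theorems~\ref{thm:noQ} and~\ref{thm:noZ} show that the auxiliary predicates and the two restrictions they introduce are necessary.

The closest translation for MEL is that of Di\'eguez, Hahn, Schaub, and St\'ephan \cite{Dieguez}. It reduces metric formulas to metric temporal logic programs, for strict traces and with intervals of the form $[0..n]$ on binary metric operators. The target programs have disjunctions of literals in their heads, so Pollaci's approximator does not apply to them. Corollary~\ref{cor:mel} allows all intervals and non-strict traces, and its target has no disjunction. On the other hand, their translation is designed for solvers, whereas ours serves to compare expressive power. The use of B\"uchi automata for temporal equilibrium models is due to Cabalar and Demri \cite{CD}, and it also appears in \cite{Walega}. Theorem~\ref{thm:Z} combines that idea with Lemma~\ref{lem:data}.

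Without time, Eiter, Fink, Tompits, and Woltran \cite{EFTW} studied the elimination of disjunction from propositional programs. Our requirement that one program work for all datasets corresponds to their uniform equivalence. Disjunctive and normal programs are also known to have the same expressive power over Herbrand universes with function symbols \cite{EG97}, and over infinite structures \cite{ZZ}. Those settings provide function symbols or relations of higher arity on the infinite domain. A DatalogMTL$^\neg$ atom has only one time argument, and Theorem~\ref{thm:noQ} shows that this matters: on an infinite timeline, normal rules need not capture arbitrary theories.

\section{Conclusions and Future Work}

We have extended the agreement between the HT and the AFT semantics from DatalogMTL$^\neg$ programs to metric theories, up to auxiliary predicates. The table records whether every theory has one program that captures its equilibrium models on all datasets.

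\begin{center}
\begin{tabular}{l|ccc}
 & $\ZZ$ & $\QQ$, finitely variable models & $\QQ$, all models\\\hline
propositional & yes & yes, in polynomial time & no\\
with variables & no & yes, in polynomial time & no
\end{tabular}
\end{center}

Our results concern two-valued models, and an equilibrium model usually has many stable extensions. The translations also have well-founded and Kripke-Kleene models, but the initial guesses make these uninformative. It would be useful to find translations whose well-founded models approximate the equilibrium models closely.

The model used in Theorem~\ref{thm:noQ} changes at a dense set of points in some intervals. We do not know whether Theorem~\ref{thm:Q} extends to the intermediate class of models whose change points may accumulate but contain no densely ordered subset.

\end{document}
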